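# Limits to the Subspace Invariance of Logistic Koopman Dictionaries: Size-Independent Lower Bounds under Common Steepness

Claude

*Autonomous unpublished manuscript*

## Abstract

A Koopman model replaces a nonlinear system by linear dynamics on the span of a dictionary. The State-Inclusive Logistic Lifting (SILL) dictionary was proposed as one whose span becomes nearly invariant as its functions steepen. We ask how close to invariant that span can be. We measure the worst relative error over the span in the uniform norm, for bounded Lipschitz vector fields and dictionaries with a common steepness $\alpha$ in some coordinate. On $\mathbb R^m$, suppose the flow crosses a thin slab around one center hyperplane of that coordinate, everywhere with speed at least $v$. Then every generator matrix has error at least $\alpha v/6$, whatever the number of centers, their placement or the dimension. For meshes of arbitrary spacing we replace the crossing condition by a local bound: up to Lipschitz corrections, the error is at least one half of the speed times a smoothed density of centers. The constant one half is sharp. On a box of dimension at least two, steep meshes kept away from the boundary obey such a bound with constant one quarter.

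## 1. Introduction

Koopman operator theory studies a nonlinear system through the linear evolution of functions of its state [1]. Extended dynamic mode decomposition fits a matrix to this evolution on the span of a finite dictionary [2], and deepDMD learns the dictionary as well [3]. The matrix describes all functions in the span accurately only if the span is nearly invariant.

Johnson and Yeung introduced the SILL dictionary to model the functions that deepDMD learns [4]. It consists of a constant, the state, and products of logistic functions. They used a single steepness and placed the centers on a mesh. Johnson, Balakrishnan and Yeung later argued that its closure error vanishes as the steepness and the number of measurements grow, and presented this as approximate subspace invariance [5, 6]. Their analysis treats one dictionary function at a time.

Invariance, however, is a property of the whole span. Haseli and Cortés measure it by the worst relative error over a subspace [7], and Conradie et al. use principal angles [8]. Kumar and Kargaran certify lower bounds for norm-constrained predictors on fixed coordinates [9]. These methods evaluate a given dictionary. Liu, Ozay and Sontag give obstructions to linear embeddings of systems with several limit sets [10]. Li and Wang bound the derivative on logistic spans [11], which is a different quantity from the part of the derivative that leaves the span. We know of no earlier lower bound on that part that holds over all sizes and placements of a logistic dictionary.

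We ask whether some choice of centers makes a SILL span nearly invariant. Under common steepness we prove two negative answers. The first allows arbitrary centers and requires the flow to cross one center hyperplane in a single direction. The second concerns meshes and needs no such requirement. It shows that refining a mesh *increases* the error, at the same order as the error of the zero matrix.

Our tools are classical: min-max widths [12], the invariance of spaces of rational functions under difference quotients, rational Chebyshev functions and their Bernstein inequality [13], and Clark's measures [14]. The contribution is the closure bounds that we derive from them.

Section 2 states the problem and Section 3 fixes notation. Section 4 describes the dictionaries. Section 5 treats arbitrary centers, Section 6 treats meshes, and Section 7 concludes. The theorems are proved in the Appendix.

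## 2. The Subspace Closure Problem

Let the measurements obey
$$\dot y=F(y),\qquad y\in M,$$
where $M$ is either $\mathbb R^m$ or a compact box. We assume throughout that $F$ is bounded and that each component has Lipschitz constant at most $\ell$. On $\mathbb R^m$ this includes the fields spanned by logistic functions that are analyzed in [5]. The Koopman generator is $\mathcal Lf=F\cdot\nabla f$.

### 2.1 Closure of a dictionary

Let $\psi$ be a vector of linearly independent functions. Uniform finite approximate closure [5] asks for a matrix $K$ such that every entry of $\mathcal L\psi-K\psi$ is bounded on $M$ by a constant $B$. A small $B$ need not mean that the span is nearly invariant.

**Example 1.** Let $\dot y=1$ on $\mathbb R$, and take two logistic functions of steepness $\alpha$ whose centers are $h$ apart. Their difference quotient approximates both derivatives, so $B=O(h)$. That quotient also belongs to the span, and its own derivative is approximated poorly. We show in Section 6 that the error over the span tends to $\alpha/2$, twice its value for a single logistic function.

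### 2.2 Problem statement

Let $\|\cdot\|$ be the uniform norm on $M$, and let $V$ consist of the bounded functions in the span of $\psi$.

**Definition 1.** The *subspace closure error* is
$$\mathcal E=\min_{A}\ \max_{f\in V,\ \|f\|\le1}\|\mathcal Lf-Af\|,\tag{1}$$
where $A$ ranges over linear maps of $V$ into itself. When $M=\mathbb R^m$ and $\Phi_t$ is the flow, the *sampled error* $\mathcal E_t$ is defined by replacing $\mathcal Lf$ with $f\circ\Phi_t$.

A matrix $K$ acts by $A(c^T\psi)=c^TK\psi$. On a box, $V$ is the whole span, state included. On $\mathbb R^m$, a matrix that uses the state to model a bounded observable has infinite error, so nothing is lost by restricting to $V$.

The error $\mathcal E$ does not depend on the basis, and it vanishes exactly when $V$ is invariant. It is a uniform-norm relative of the measure in [7]. Our problem is to bound it from below over entire families of dictionaries.

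## 3. Notation

We use the following conventions.

1. The indices $i$ and $k$ label coordinates in the main text, and $j$ labels dictionary functions.
2. The logistic function is $\lambda(x)=1/(1+e^{-x})$.
3. The error of the zero matrix in Eq. (1) is $\beta=\max\{\|\mathcal Lf\|:f\in V,\ \|f\|\le1\}$. Thus $\mathcal E\le\beta$. Likewise $\mathcal E_t\le1$.
4. For a signed measure $\nu$, we write $\nu(g)=\int g\,d\nu$.

## 4. The SILL Dictionary: Walls and Their Density

A SILL dictionary is $\psi=(1,y,\Lambda_1,\dots,\Lambda_{N_L})$, where
$$\Lambda_j(y)=\prod_i\lambda\big(\alpha_{ji}(y_i-\mu_{ji})\big)$$
is a conjunctive logistic function. We allow factors to be omitted. Up to scaling, this is the case $\alpha_{ji}=0$.

**Assumption 1.** For the coordinate $i$ under consideration, all factors in $y_i$ that are present have the same steepness $\alpha>0$.

The steepnesses in the other coordinates are unrestricted. We call the distinct centers of the factors in $y_i$ the *walls* of coordinate $i$, and identify a wall $\mu$ with the hyperplane $y_i=\mu$. The *wall density* is
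$$d_i(s)=\frac\alpha2\sum_{\text{walls }\mu}\operatorname{sech}\frac{\alpha(s-\mu)}2 .$$
Each wall contributes a bump of height $\alpha/2$ and integral $\pi$.

A *mesh dictionary* has one steepness $\alpha$ and a finite nonempty set of walls in each coordinate. It contains every product formed by choosing at most one wall per coordinate. The spacing is arbitrary.

The wall density controls the zero matrix. The rational Bernstein inequality [13] concerns $g(x)=P(x)/\prod_{l=1}^n(x-a_l)$, with $P$ real, $\deg P\le n$, and real $a_l\notin[-1,1]$. It states that
$$\sqrt{1-x^2}\,|g'(x)|\le\sum_l\frac{\sqrt{a_l^2-1}}{|a_l-x|}\ \max_{[-1,1]}|g|\qquad(-1\le x\le1).$$
Let $M=\mathbb R^m$ and restrict $f\in V$ to the line through $p$ in direction $i$. Substitute $x=\tanh(\alpha(y_i-p_i)/2)$, so that the poles are $\coth(\alpha(\mu-p_i)/2)$. At $x=0$ we obtain $|\partial_if(p)|\le d_i(p_i)\|f\|$, first off the walls and then everywhere by continuity. If Assumption 1 holds in every coordinate, it follows that
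$$\mathcal E\le\beta\le\sup_p\sum_i d_i(p_i)\,|F_i(p)|.\tag{2}$$

## 5. Lower Bounds on the Closure Error of the SILL Dictionary: Arbitrary Centers

Our first result shows that a single wall forces an error that no further centers can remove.

**Theorem 1.** *Let $M=\mathbb R^m$, let Assumption 1 hold, and let $\mu$ be a wall of coordinate $i$. If $|F_i|\ge v>0$ on the slab $|y_i-\mu|\le3/\alpha$, then*
$$\mathcal E\ge\frac{\alpha v}{6}.$$
*If $t>0$ and $|F_i|\ge v$ on the slab $|y_i-\mu|\le3/\alpha+vt$, then*
$$\mathcal E_t\ge\frac13\tanh\frac{\alpha vt}{2}.$$

Neither bound involves $N_L$, $m$, the other centers, or the norm of the matrix. In particular, the totally ordered centers of [5] are covered. The constant $1/6$ cannot be raised above $1/4$, by Remark 1 below. When $\alpha vt$ is large, the best sampled model improves on the zero matrix by a factor of at most about three.

The proof counts the independent functions in $V$ that are small to the left of a hyperplane. An exact identity for logistic functions shows that such functions cease to be small at a definite rate as the hyperplane moves. An accurate linear model would transport them with the flow and keep them small.

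For fixed centers the theorem also controls the entrywise constant $B$.

**Corollary 1.** *Let $M=\mathbb R^m$, fix distinct centers, and give every factor steepness $\alpha$. Suppose the first hypothesis of Theorem 1 holds with $v$ independent of $\alpha$. The field may depend on $\alpha$. Then there is $c>0$ such that every matrix $K$ has $B\ge c\alpha$ for all large $\alpha$.*

*Proof.* Off the walls, the functions $1,\Lambda_j$ converge to indicators of distinct upper orthants, which are linearly independent. Choose points off the walls at which the indicators have an invertible evaluation matrix. For large $\alpha$, the coefficients of any $f\in V$ then satisfy $\sum_j|c_j|\le C\|f\|$, with $C$ independent of $\alpha$. Hence $\mathcal E\le CB$. ∎

For these fields, steepening sends $B$ to infinity. The pointwise product limit of [5, Theorem 1] remains valid, but it does not yield uniform convergence of the closure error. Deleting the walls from the domain does not help, because the residual is continuous.

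## 6. Lower Bounds on the Closure Error of the SILL Dictionary: Meshes

An oscillator crosses a hyperplane in both directions, so Theorem 1 need not apply to it. We now give bounds that use the speed at a single point and that grow with the number of nearby walls.

### 6.1 The sharp constant

**Theorem 2.** *Let $M=\mathbb R^m$ and let Assumption 1 hold. Suppose the dictionary contains $\lambda(\alpha(y_i-\mu))$ for every wall $\mu$ of coordinate $i$. Then, for every $p\in\mathbb R^m$,*
$$\mathcal E\ge R(p):=\frac12\,d_i(p_i)\left(|F_i(p)|-\frac{8\ell}{\alpha}\right)-\ell.\tag{3}$$
*Suppose instead that it contains $\lambda(\alpha(y_i-\mu))\,q$ for every such wall, where $q$ is one conjunctive logistic function of the other coordinates. Then*
$$\mathcal E\ge q(p)R(p)-2\sup_\Gamma|\mathcal Lq|,$$
*where $\Gamma$ is the line through $p$ in direction $i$.*

The first hypothesis holds for every mesh dictionary, and automatically when $m=1$. The second covers the meshes of [4], in which no factor is omitted. There one centers $q$ at the lowest corner of the mesh. At a fixed interior point, $1-q(p)$ and $\sup_\Gamma|\mathcal Lq|$ are exponentially small in $\alpha$.

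**Remark 1.** The constant $1/2$ in Eq. (3) is sharp for every number $n$ of walls. Take $m=1$ and $F=1$, and let the walls coalesce at zero, so that $\max d_1\to n\alpha/2$. Divided differences give bases of $V$ that converge uniformly, with their derivatives, to a basis of the polynomials $P$ of degree at most $n$ in $x=\tanh(\alpha y/2)$.

On this space $\mathcal LP=\frac\alpha2(1-x^2)P'$. By Chebyshev's theorem, the coefficient of $x^n$ in $P$ has modulus at most $2^{n-1}\|P\|$. Cancel the leading term of $\mathcal LP$ with a multiple of the Chebyshev polynomial of degree $n+1$. This defines a linear model with error at most $n\alpha/4$. Together with Eq. (3), it gives $\mathcal E\to n\alpha/4$. For $n=1$ we have exactly $\mathcal E=\alpha/4=\beta/2$, and $n=2$ proves the claim in Example 1.

Comparing Eqs. (2) and (3) shows how little a fitted matrix can gain.

**Corollary 2.** *Take a mesh dictionary on $\mathbb R^m$. Suppose that, for every $i$, each hyperplane $y_i=s$ contains a point where $|F_i|\ge v>0$. Then*
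$$\frac1m\left(\frac12-\frac{6\ell}{\alpha v}\right)\beta\le\mathcal E\le\beta.$$

*Proof.* We may assume that the bracket is positive. Put $\beta_i=\sup_pd_i(p_i)|F_i(p)|$, which is at least $\alpha v/2$. Maximizing Eq. (3) over each hyperplane, and then over hyperplanes, gives
$$\mathcal E\ge\frac12\Big(1-\frac{8\ell}{\alpha v}\Big)\beta_i-\ell\ge\Big(\frac12-\frac{6\ell}{\alpha v}\Big)\beta_i.$$
By Eq. (2), $\beta\le m\max_i\beta_i$. ∎

**Remark 2.** Rapid variation alone does not force this behavior. For $F=1$, the span of $1$, $e^{-\delta^2y^2}\cos\alpha y$ and $e^{-\delta^2y^2}\sin\alpha y$ has $\mathcal E=O(\delta)$ and $\beta\to\alpha$ as $\delta\to0$.

### 6.2 Error on a bounded region

On a box, a model may use the state, and it may use combinations that are very large outside the box. The lower bound survives with the loss of a factor of two. The box need not be invariant under the flow.

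**Theorem 3.** *Let $M$ be a compact box, $m\ge2$ and $\Delta>0$. There are constants $C$ and $\alpha_0$, depending only on $F$ and $\Delta$, with the following property. Take any mesh dictionary with $\alpha\ge\alpha_0$ whose walls cut $M$ at distance at least $\Delta$ from the parallel faces. Let $p\in M$ be at distance at least $\Delta$ from $\partial M$ and from some wall of a coordinate $k\ne i$. Then*
$$\mathcal E\ge\frac14\,d_i(p_i)\left(|F_i(p)|-\frac C\alpha\right)-C.$$

This applies, for example, to the Van der Pol oscillator and the toggle switch studied in [4]. Evenly spaced walls give a simple rate.

**Corollary 3.** *Let $M$ be $\mathbb R^m$, or a compact box with $m\ge2$. Let $Q$ be a box in the interior of $M$ on which $F\not\equiv0$. Take the mesh dictionary with walls spaced $h$ apart across $Q$. There is $c>0$ such that, for all sufficiently large $\alpha$ and $1/h$, with no relation between them,*
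$$\mathcal E\ge c\,(\alpha+1/h).$$
*On $\mathbb R^m$, the zero matrix has error $O(\alpha+1/h)$.*

*Proof.* Choose $i$ and a segment in $Q$ in direction $i$, of length $2r$, on which $|F_i|$ is bounded below. For small $h$ its middle half meets at least $r/(2h)$ walls. For large $\alpha$ each of these contributes at least $\pi/2$ to the integral of $d_i$ over the segment. The maximum of $d_i$ on the segment is therefore at least $\max\{\alpha/2,\pi/(8h)\}$. Apply Theorem 2, or Theorem 3 with a small fixed $\Delta$. The upper bound follows from Eq. (2) and $d_i\le\alpha/2+\pi/h$. ∎

## 7. Conclusion

We asked whether the centers of a SILL dictionary can be chosen to make its span nearly invariant. On $\mathbb R^m$, under common steepness, one wall crossed in a single direction already prevents this at every dictionary size. On steep, evenly spaced meshes the error grows at least in proportion to the steepness plus the inverse spacing. Such a dictionary may still predict selected observables well, but that success should not be attributed to uniform near invariance of its span.

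Our results concern the uniform norm on regions of full dimension. They do not cover mean-square error, measurements confined to a lower-dimensional set, or steepnesses that vary from function to function in every coordinate. We also leave open the best constant in Theorem 1, which lies between $1/6$ and $1/4$, and whether a local bound holds for arbitrary centers when $m\ge2$.

## Appendix A. Proofs of Theorems

In each proof we multiply all coordinates by $\alpha$. The common steepness becomes one, speeds are multiplied by $\alpha$, and wall densities are divided by $\alpha$. The quantities $\mathcal E$, $\mathcal E_t$ and $\ell$ do not change.

### Proof of Theorem 1

Write points as $(x,z)$, where $x$ is the $i$th coordinate, and put the given wall at $x=0$. The speed bound is now $u=\alpha v$. Define
$$\|f\|_s=\sup_{x\le s,\ z}|f(x,z)|,\qquad b_n(s)=\min_{\substack{W\subset V\\ \dim W=n}}\ \max_{0\ne f\in W}\frac{\|f\|_s}{\|f\|},$$
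and set $b_0=0$. The unit ball of $V$ is uniformly Lipschitz, so each $b_n$ is continuous.

*Step 1. If $b_n(s)\le1/2$ and $r<s$, then $b_n(r)\le\lambda(r-s)$.*

For $x\ne s$ put
$$Sf(x,z)=\rho(x)f(x,z)+(1-\rho(x))f(s,z),\qquad \rho(x)=\frac{e^{-r}-e^{-x}}{e^{-s}-e^{-x}}.$$
The operator $S$ fixes functions of $z$. Direct substitution gives
$$S\big[\lambda(x-\mu)q(z)\big]=\frac{\lambda(s-\mu)}{\lambda(r-\mu)}\,\lambda(x-\mu)q(z).$$
By Assumption 1, $S$ is therefore a linear bijection of $V$.

Let $\|f\|=1$ and $\|f\|_s\le1/2$. For $x\le r$ we have $0\le\rho\le1$, so $\|Sf\|_r\le1/2$. At points where $|f|>1/2$ we have $x>s$, and hence $\rho\ge e^{s-r}$. At such points
$$|Sf|\ge\rho|f|-\tfrac12(\rho-1)\ge\tfrac12+e^{s-r}\big(|f|-\tfrac12\big).$$
Thus $\|Sf\|\ge(1+e^{s-r})/2$, and $\|Sf\|_r/\|Sf\|\le\lambda(r-s)$. Apply this to a minimizing subspace for $b_n(s)$.

*Step 2. Some $b_n$ equals $1/2$ at a point of $(-3,3]$.*

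Let $n'$ be the largest index with $b_{n'}(3)<1/2$. By Step 1, $b_{n'}(1)\le\lambda(-2)<1/8$. Choose $W$ of dimension $n'$ on which $\|w\|_1\le\|w\|/8$.

Let $\Lambda$ be a dictionary function with its wall at zero, scaled so that $\|\Lambda\|=1$. Then $\|\Lambda\|_s=\lambda(s)$. For $f=w+c\Lambda$ with $w\in W$,
$$|c|\lambda(1)\le\|f\|+\tfrac18\|w\|\le\tfrac98\|f\|+\tfrac18|c|.$$
Since $\lambda(1)>0.73$, we get $|c|\le2\|f\|$ and $\|w\|\le3\|f\|$. In particular, $W+\mathbb R\Lambda$ has dimension $n'+1$. On this space
$$\|f\|_{-3}\le\big(\tfrac38+2\lambda(-3)\big)\|f\|\le0.48\,\|f\|.$$
With $n=n'+1$ we have $b_n(-3)<1/2\le b_n(3)$. Continuity gives $s\in(-3,3]$ with $b_n(s)=1/2$. Fix this $n$ and $s$.

*Step 3. The sampled bound.*

Put $r=s-ut$ and $b=\lambda(-ut)$. Step 1 gives an $n$-dimensional space $W$ on which $\|w\|_r\le b\|w\|$. Let $A$ attain $\eta=\mathcal E_t$. We may assume $\eta<1$. Since $\Phi_t$ is a bijection,
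$$(1-\eta)\|f\|\le\|Af\|\le(1+\eta)\|f\|,$$
so $A$ is invertible. On the slab $r\le x\le s$ we have $|\dot x|\ge u$, and the sign of $\dot x$ is constant by continuity.

If the sign is negative, $\Phi_t$ maps $\{x\le s\}$ into $\{x\le r\}$. Hence $\|Aw\|_s\le(b+\eta)\|w\|$ for $w\in W$. The space $AW$ shows that
$$\tfrac12\le\frac{b+\eta}{1-\eta}.$$

If the sign is positive, the image of $\{x\le r\}$ contains $\{x\le s\}$. For $f\in A^{-1}W$,
$$\|f\|_s\le\|f\circ\Phi_t\|_r\le\big(b(1+\eta)+\eta\big)\|f\|,$$
so $1/2\le b+\eta(1+b)$.

In both cases
$$\eta\ge\tfrac23\big(\tfrac12-b\big)=\tfrac13\tanh(ut/2).$$

*Step 4. The generator bound.*

Let $A$ attain $\mathcal E$, and put $e(t)=\|e^{tA}f-f\circ\Phi_t\|$. Integrating the $\tau$-derivative of $(e^{\tau A}f)\circ\Phi_{t-\tau}$ gives
$$e(t)\le\mathcal E\int_0^t\big(\|f\|+e(\tau)\big)\,d\tau.$$
Gronwall's inequality yields $\mathcal E_t\le e^{\mathcal Et}-1$. Since $s>-3$, for small $t$ Step 3 uses only the slab $|x|\le3$. Dividing by $t$ and letting $t\to0$ gives $\mathcal E\ge u/6$. ∎

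### A one-dimensional lemma

The remaining theorems rest on the following lemma, which is proved in Appendix B. Functions are extended to $\pm\infty$ by continuity.

**Lemma 1.** *Let $\mu_1,\dots,\mu_n$ be distinct. Let $U$ be the span of $1$ and the functions $\lambda(x-\mu_l)$, and let $d(x)=\frac12\sum_l\operatorname{sech}((x-\mu_l)/2)$. There is $T\in U$ with $|T|\le1$ and $T(-\infty)=1$. There is also a finitely supported signed measure $\nu$ on $[-\infty,\infty]$ such that $\sigma=|\nu|$ has mass one and:*

*(a) $\nu$ annihilates $U$, and $T'\nu=|T'|\sigma$;*

*(b) $d(0)/2\le\int|T'|\,d\sigma\le d(0)$;*

*(c) $\int|xT'|\,d\sigma\le1+4d(0)$;*

*(d) $\int e^{\pm x}|T'|\,d\sigma\le3\sum_le^{\pm\mu_l/2}$.*

If $G$ is bounded with Lipschitz constant $\ell$, parts (a)–(c) give
$$|\nu(GT')|\ge\tfrac12d(0)\big(|G(0)|-8\ell\big)-\ell.\tag{4}$$

### Proof of Theorem 2

Place $p$ at the origin, and apply Lemma 1 to the walls of coordinate $i$. Take $q=1$ under the first hypothesis, and put
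$$f=1+(T(y_i)-1)\,q.$$
Since $T-1$ vanishes at $-\infty$, it is a combination of the logistic functions alone. Hence $f\in V$. Since $0\le q\le1$, we also have $\|f\|\le1$.

Let $G$ be the $i$th component of the rescaled field on $\Gamma$. On this line,
$$\mathcal Lf=q(p)\,GT'+(T-1)\mathcal Lq.$$
Every $g\in V$ restricts on $\Gamma$ to a member of $U$. Therefore
$$\|\mathcal Lf-g\|\ge\sup_\Gamma|q(p)GT'-g|-2\sup_\Gamma|\mathcal Lq|\ge q(p)\,|\nu(GT')|-2\sup_\Gamma|\mathcal Lq|.$$
Apply Eq. (4) and undo the scaling. ∎

### Proof of Theorem 3

Put $D=\alpha\Delta$ and $\delta=e^{-D}$, and choose $\alpha_0$ so that $\delta\le1/2$. Implied constants depend only on the original field and $\Delta$.

*Step 1. Mapping the interval to the line.*

Let $w\in[a,b]$ be the rescaled $i$th coordinate. Define
$$x=\xi(w)=\log\frac{e^w-e^a}{1-e^{w-b}},\qquad \tilde\mu=\log\frac{e^\mu+e^a}{1+e^{\mu-b}}.$$
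The map $\xi$ sends $[a,b]$ onto $[-\infty,\infty]$. Substitution shows that $\lambda(w-\mu)$ is a nonconstant affine function of $\lambda(x-\tilde\mu)$. Moreover,
$$\xi'=\frac{(1+e^{a-x})(1+e^{x-b})}{1-e^{a-b}},\qquad 0\le\xi'-1\le3\big(e^{a-x}+e^{x-b}\big).\tag{5}$$

Translate $w$ and $x$ together so that $p$ corresponds to $x=0$. The change of variable moves $p$ and each wall by at most $2\delta$. Apply Lemma 1 to the walls $\tilde\mu$. Since $\log\operatorname{sech}$ is 1-Lipschitz, the density in the lemma is related to the original one by
$$\alpha\,d(0)=(1+O(\delta))\,d_i(p_i).\tag{6}$$

The points $0$ and $\tilde\mu$ lie in $[a+D-1,\,b-D+1]$. Hence both $e^{a-\tilde\mu/2}$ and $e^{\tilde\mu/2-b}$ are at most $e\delta\,e^{-|\tilde\mu|/2}$. Part (d) and Eq. (5) give
$$\int(\xi'-1)|T'|\,d\sigma=O(\delta\,d(0)).\tag{7}$$

*Step 2. Eliminating the state.*

Let $q$ be the logistic function of the specified wall in coordinate $k$, or one minus that function, chosen so that $q(p)\ge1-\delta$. Let $\Gamma$ be the segment across $M$ through $p$ in direction $i$. Let $\Gamma'$ be a parallel segment in the face on the other side of that wall. Then $q\le\delta$ on $\Gamma'$, and $|\mathcal Lq|=O(\alpha\delta)$ on both segments.

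The function $f=T(\xi(w))\,q$ lies in the span of the mesh dictionary, and $\|f\|\le1$. Transfer $\nu$ to the two segments by $\xi^{-1}$, and put
$$\omega=\tfrac12(\nu_\Gamma-\nu_{\Gamma'}).$$
This measure has total variation one. The coordinate $w$ has the same integral on both segments. Every other dictionary function restricts to a member of $U$. Thus $\omega$ annihilates $V$, and $\mathcal E\ge|\omega(\mathcal Lf)|$.

Let $G$ be the $i$th component of the rescaled field on $\Gamma$, as a function of $x$. It has size $O(\alpha)$, and Lipschitz constant at most $\ell$ because $\xi'\ge1$. Part (b) and Eq. (7) give
$$\omega(\mathcal Lf)=\tfrac12\nu(GT')+O\big(\alpha\delta\,(1+d(0))\big).$$
Combining this with Eqs. (4) and (6),
$$\mathcal E\ge\frac14d_i(p_i)\Big(|F_i(p)|-\frac{8\ell}\alpha\Big)-\frac\ell2-O\big(\delta\,d_i(p_i)+\alpha\delta\big).$$
Since $\alpha\delta\le1/\Delta$, the theorem follows. ∎

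## Appendix B. Chebyshev Functions and Quadrature for Logistic Spans

We prove Lemma 1. We may assume that no $\mu_l$ is zero. The nodes and masses constructed below depend continuously on the walls, so the remaining case follows by a limit.

*The function $T$.* Put
$$\theta=2\arctan e^{x/2},\qquad\theta_l=2\arctan e^{(x-\mu_l)/2},\qquad\Theta=\sum_l\theta_l,\qquad T=\cos\Theta.$$
Then $|T|\le1$ and $T(-\infty)=1$. Also
$$\cos\theta_l=1-2\lambda(x-\mu_l),\qquad\Theta'=d,\qquad\theta'=\tfrac12\sin\theta=\tfrac12\operatorname{sech}(x/2).$$
With $\zeta=e^{\mathrm i\theta}$ and $r_l=\tanh(\mu_l/4)$, we have
$$e^{\mathrm i\theta_l}=\frac{\zeta+r_l}{1+r_l\zeta},\qquad \frac{d\theta_l}{d\theta}=P_l:=\frac{1-r_l^2}{1+r_l^2+2r_l\cos\theta}.$$
The $r_l$ are distinct and nonzero, so $U=\operatorname{span}(1,P_1,\dots,P_n)$. Equivalently, $U$ consists of the even trigonometric polynomials of degree at most $n$, divided by $\prod_l|1+r_l\zeta|^2$. The formula
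$$T=\frac{\operatorname{Re}\prod_l(\zeta+r_l)(1+r_l\bar\zeta)}{\prod_l|1+r_l\zeta|^2}$$
shows that $T\in U$.

*The measures.* Consider the Blaschke product
$$J(z)=z\prod_l\frac{z+r_l}{1+r_lz}.$$
The equations $J=\pm1$ have only simple roots, all on the unit circle, where $\zeta J'/J=|J'|$. Since $J(\infty)=\infty$, partial fractions give
$$\frac1{1\mp J(z)}=\int\frac{d\sigma_\pm(\zeta)}{1-z\bar\zeta},\qquad \sigma_\pm=\sum_{J(\zeta)=\pm1}\frac{\delta_\zeta}{|J'(\zeta)|}.\tag{8}$$
These are Clark's measures [14]. Setting $z=0$ shows that each has mass one. Setting $z=-r_l$ and taking real parts gives $\int P_l\,d\sigma_\pm=1$. Define
$$\nu=\tfrac12(\sigma_+-\sigma_-),\qquad\sigma=\tfrac12(\sigma_++\sigma_-).$$
Then $\nu$ annihilates $U$. Differentiating Eq. (8) at zero also gives $\int\cos\theta\,d\sigma=0$. Thus $\sigma$ agrees with the uniform probability measure on the circle on $U+\mathbb R\cos\theta$.

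Identify $\zeta$ with $\bar\zeta$, and regard $\nu$ and $\sigma$ as measures in $x\in[-\infty,\infty]$. Their nodes are the points where $\theta+\Theta\in\pi\mathbb Z$. A finite node has $\sigma$-mass
$$\frac1{1+d\Theta/d\theta}=\frac{\theta'}{\theta'+d},\tag{9}$$
and each infinite node has half the corresponding limit.

*Part (a).* At a node with $\theta+\Theta=j\pi$, the sign of $\nu$ is $(-1)^j$, and
$$T'=-d\sin\Theta=(-1)^j\,d\sin\theta.$$
Hence $T'\nu=|T'|\sigma$.

*Part (b).* At the nodes,
$$|T'|=d\sin\theta=\tfrac12\sum_lP_l\sin^2\theta.$$
Polynomial division shows that $P_l\sin^2\theta$ lies in the span of $1$, $\cos\theta$ and $P_l$. Its $\sigma$-integral therefore equals its uniform mean, which is $(1-r_l^2)/2$ by Poisson's formula. We obtain the exact identity
$$\int|T'|\,d\sigma=\frac14\sum_l\operatorname{sech}^2\frac{\mu_l}4=\frac12\sum_l\frac1{1+\cosh(\mu_l/2)}.$$
This lies between $d(0)/2$ and $d(0)$.

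*Part (c).* The addition formula for $\cosh$ gives
$$d(x)+d(-x)\le2\cosh(x/2)\,d(0).$$
The phase $\theta+\Theta$ increases by $\pi$ between consecutive nodes, and $\theta$ increases by $\pi$ in total. The number of nodes with $|\sinh(x/2)|\le X$ is therefore at most $2+4d(0)X/\pi$.

By Eq. (9), a finite node with $|\sinh(x/2)|=X$ contributes at most
$$|x|\,\theta'\sin\theta=\frac{\operatorname{arsinh}X}{1+X^2}$$
to the integral. The infinite nodes contribute nothing. Let $H(X)$ equal $1/2$ on $[0,1]$ and equal this expression for $X>1$. Then $H$ is a nonincreasing majorant of the expression, and
$$\int_0^\infty H\le\tfrac12+\int_0^\infty\tau\operatorname{sech}\tau\,d\tau\le\tfrac52.$$
Summation by parts gives
$$\int|xT'|\,d\sigma\le2H(0)+\frac{4d(0)}\pi\int_0^\infty H\le1+4d(0).$$

*Part (d).* Put $Z=\sum_le^{-\mu_l/2}$. We have $d(x)\le Ze^{x/2}$ and $\sin\theta\le2e^{x/2}$. Hence $e^{-x}|T'|\le2Z$ at every node other than $-\infty$.

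As $x\to-\infty$, we have $\theta\sim2e^{x/2}$, $\Theta\sim2Ze^{x/2}$ and $d\sim Ze^{x/2}$. Thus $e^{-x}|T'|\to2Z^2$, and the node $-\infty$ has mass $1/(2+2Z)$. It contributes at most $Z$, so the integral is at most $3Z$. Reflection in $x$ gives the other sign. ∎
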